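\documentclass[aps,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\usepackage[mathscr]{eucal}

\newcommand{\id}{\openone}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\half}{\tfrac12}
\newcommand{\du}{{\rm d}u}

\begin{document}

\title{A short proof of optimal qubit learning without quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A qubit is equally likely to be in either of two unknown pure states, drawn independently and uniformly, and $n$ labeled copies of each state are available. Sent\'is, Calsamiglia, Mu\~noz-Tapia and Bagan showed that the copies can be measured before the qubit arrives with no increase in the minimum average classification error, for \emph{any} $n$. We give a short, self-contained proof that uses neither $6j$-symbols nor a previously computed error bound. Regrouping the terms of a single vector shows that their learning machine implements the Helstrom measurement itself. We also recover its logarithmic classical memory and, after adding a step that discards surplus qubits, its optimality to order $1/n$ for a fixed nonzero Bloch-vector length and asymptotically balanced training sets.
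\end{abstract}

\maketitle

Quantum data are hard to store, whereas the outcome of a measurement can be kept and copied at will. A device that learns from quantum examples would therefore do well to measure them at once. The price is usually a loss of accuracy, since the examples can no longer be measured together with the systems that arrive later.

Here we consider a task for which there is no such price. A training set (TS) contains $n$ copies of an unknown pure qubit state with label~$0$ and $n$ copies of another with label~$1$. One more qubit, the data qubit, is prepared in one of the two states, and its label has to be guessed. This is a basic form of supervised quantum learning~\cite{guta}. The smallest possible error is that of the optimal programmable discriminator~\cite{bergou,HHH1,multi}, which measures all $2n+1$ qubits jointly. A learning machine (LM), in contrast, measures the TS first and retains only a classical record. Sent\'is, Calsamiglia, Mu\~noz-Tapia and Bagan~\cite{SCMB} found a LM whose average error equals the joint optimum for every~$n$.

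Their proof compares two separate calculations. The error of the LM is obtained by changing the coupling order of three angular momenta, with the help of Clebsch-Gordan coefficients and Wigner's $6j$-symbols. The resulting sum is then matched with a formula for the joint optimum taken from~\cite{multi}. Later work has treated other priors~\cite{FMG} and the limit of many data systems~\cite{MSW} (see~\cite{review} for a survey), but we know of no other proof of this equality.

Our purpose is to obtain it without evaluating either error. We show that the vector which generates the LM is a sum of eigenvectors of the Helstrom operator with nonnegative eigenvalues. Schur's lemma then identifies the LM with the Helstrom measurement, as an equality of operators. The common value of the error follows in one line.

Several ingredients are known. The machine is that of~\cite{SCMB}, and the measurement it performs on the TS was used earlier to transmit directions~\cite{peres,bagan}. Hayashi, Horibe and Hashimoto wrote the Helstrom operator in terms of spin operators and found its spectrum by squaring it~\cite{HHH1}. The two anticommuting operators used below appear, up to normalization, in work on state identification~\cite{HHH2,ishida}, and are a standard tool for pairs of projectors~\cite{ASS}. What we add is that this pair also diagonalizes the learning problem, through Eqs.~(\ref{split})--(\ref{regroup}).

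We treat pure states and a balanced TS first. The memory bound and the asymptotic robustness results of~\cite{SCMB} are derived afterwards as consequences.

\section*{Results}

\textbf{Preliminaries}. As in~\cite{SCMB}, we write $[v]=\ket v\!\bra v$, call $A$ and $C$ the training qubits with labels $0$ and $1$, and call $B$ the data qubit. The states $\ket{\psi_0}$ and $\ket{\psi_1}$ are independent and uniform on the Bloch sphere, and the two labels of $B$ are equally likely. Each of $A$ and $C$ is confined to its symmetric subspace, a spin $n/2$ of dimension
\begin{equation*}
d=n+1 .
\end{equation*}
Their spin operators are $\bm J^A$ and $\bm J^C$, and $\bm\tau$ is the vector of Pauli matrices of $B$. The pair $AC$ contains each spin $j=0,\dots,n$ once, with basis $\ket{j,m}$. A \emph{multiplet} is an irreducible subspace for rotations, $U$ represents $u\in{\rm SU}(2)$ on the system at hand, and $\du$ is the normalized Haar measure.

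We need two textbook facts. First, for a spin $j$ coupled to a qubit, expanding $(\bm J+\bm\tau/2)^2$ gives
\begin{equation}\label{spin}
1+2\bm J\cdot\bm\tau=\pm(2j+1)\quad\text{on total spin } j\pm\half .
\end{equation}
Second, if $\ket v=\sum_i\ket{v_i}$, where the $\ket{v_i}$ lie in multiplets $\mathscr V_i$ of different dimensions, Schur's lemma gives
\begin{equation}\label{schur}
\int\du\;U[v]U^\dagger=\sum_i\frac{\langle v_i|v_i\rangle}{\dim\mathscr V_i}\,\id_{\mathscr V_i},
\end{equation}
where $\id_{\mathscr V_i}$ projects on $\mathscr V_i$.
\\

\textbf{Programmable machines}. Let $\sigma_0$ and $\sigma_1$ be the average states of $ABC$ for the two labels of $B$. A measurement $\{E_0,\id-E_0\}$ has average error
\begin{equation}\label{bias}
P_{\rm e}=\frac{1-\beta}{2},\qquad \beta=\tr[(\sigma_0-\sigma_1)E_0],
\end{equation}
and we call $\beta$ its bias. Define the rotation-invariant operators
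\begin{equation}
X=(\bm J^A-\bm J^C)\cdot\bm\tau,\quad
Z=1+(\bm J^A+\bm J^C)\cdot\bm\tau .
\end{equation}
Then $Z+X=1+2\bm J^A\cdot\bm\tau$. By~(\ref{spin}), this equals $d$ on the symmetric subspace of $AB$ and $-d$ on its complement. The same holds for $Z-X$ and $BC$. By~(\ref{schur}), $\sigma_0$ and $\sigma_1$ are the corresponding projectors $(d+Z\pm X)/(2d)$, divided by their rank $d(d+1)$. Hence
\begin{equation}\label{diff}
\sigma_0-\sigma_1=\frac{X}{d^2(d+1)} .
\end{equation}
The bias is thus maximized by Helstrom's rule~\cite{helstrom}: measure $X$, answer $0$ if it is positive, answer $1$ if it is negative, and toss a fair coin if it vanishes. That is,
\begin{equation}\label{hel}
E_0^{\rm opt}=\Pi_++\half\Pi_0 ,
\end{equation}
where $\Pi_+$ and $\Pi_0$ project on the positive part and on the kernel of $X$.

Adding and subtracting the two identities $(Z\pm X)^2=d^2$ yields
\begin{equation}\label{anti}
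X^2+Z^2=d^2,\qquad XZ=-ZX .
\end{equation}
Now $Z$ is Dirac's spin-orbit operator. On the spin $j$ of $AC$, Eq.~(\ref{spin}) says that it equals $j+1$ or $-j$, according as the total spin is $j+\half$ or $j-\half$. So its eigenvalues are $k=\pm1,\dots,\pm n$ and $k=d$, and each eigenspace $\mathscr H_k$ is one multiplet of dimension $2|k|$.

By~(\ref{anti}), $X$ vanishes on $\mathscr H_d$. For $1\le k\le n$ it exchanges $\mathscr H_k$ with $\mathscr H_{-k}$ and multiplies norms by
\begin{equation*}
x_k=\sqrt{d^2-k^2}.
\end{equation*}
The kernel of $X$ is therefore $\mathscr H_d$, its positive eigenvalues are $x_1,\dots,x_n$, and the eigenspace of $x_k$ is the $2k$-dimensional multiplet
\begin{equation}\label{Sk}
\mathscr S_k=\{\ket v+x_k^{-1}X\ket v:\ \ket v\in\mathscr H_k\}.
\end{equation}

\textbf{The learning machine}. The machine of~\cite{SCMB} is generated by the following vector of $AC$:
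\begin{equation}\label{seed}
\ket\phi=\sum_{j=0}^n\sqrt{2j+1}\,\ket{j,0}.
\end{equation}
The phases of the $\ket{j,0}$ are fixed, one after another, by
\begin{equation}\label{phase}
\bra{j,0}J^A_z-J^C_z\ket{j-1,0}\ge0 .
\end{equation}
This is the usual Condon-Shortley convention~\cite{edmonds} (see Methods).

By~(\ref{schur}), the operators $U[\phi]U^\dagger$ integrate to the identity, so they form a measurement on the TS. The LM performs it and records the outcome $u$. When the data qubit arrives, the LM measures it in the basis $\{u\ket\uparrow,u\ket\downarrow\}$ and answers $0$ or $1$, respectively. The answer $0$ thus corresponds to
\begin{equation}\label{ELM}
E_0^{\rm LM}=\int\du\;U\big([\phi]\otimes[\,\uparrow\,]\big)U^\dagger .
\end{equation}

\textbf{Optimality of the LM}. We can now state the main result.

\emph{For every $n\ge1$, $E_0^{\rm LM}=E_0^{\rm opt}$. In particular, the LM attains the minimum average error over all joint measurements, which is}
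\begin{equation}\label{main}
P_{\rm e}^{\rm LM}=P_{\rm e}^{\rm opt}=\frac12-\frac1{d^2(d+1)}\sum_{k=1}^nk\sqrt{d^2-k^2}.
\end{equation}

To prove it, we split each term of $\ket\phi\ket\uparrow$ into eigenvectors of $Z$. In the state $\ket{j,0}\ket\uparrow$ the operator $Z$ has mean $1$ and can only take the values $j+1$ and $-j$. Their probabilities must then be $(j+1)/(2j+1)$ and $j/(2j+1)$, so
\begin{equation}\label{split}
\sqrt{2j+1}\,\ket{j,0}\ket\uparrow=\sqrt{j+1}\,\ket{e_{j+1}}+\sqrt j\,\ket{e_{-j}},
\end{equation}
with no second term if $j=0$. This defines in each $\mathscr H_k$ a unit vector $\ket{e_k}$ of magnetic number $\half$.

Let $1\le k\le n$. Since $X$ conserves the magnetic number, $X\ket{e_k}$ equals $x_k\ket{e_{-k}}$ up to a phase. The matrix element of $X$ between the vectors~(\ref{split}) with $j=k$ and $j=k-1$ is
\begin{equation*}
k\bra{e_{-k}}X\ket{e_k}=\sqrt{4k^2-1}\,\bra{k,0}J^A_z-J^C_z\ket{k-1,0},
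\end{equation*}
which is nonnegative by~(\ref{phase}). Therefore
\begin{equation}\label{swap}
X\ket{e_k}=x_k\ket{e_{-k}} .
\end{equation}

Now sum~(\ref{split}) over $j$ and pair the terms with equal $|k|$:
\begin{equation}\label{regroup}
\ket\phi\ket\uparrow=\sum_{k=1}^n\sqrt k\,\big(\ket{e_k}+\ket{e_{-k}}\big)+\sqrt d\,\ket{e_d}.
\end{equation}
By~(\ref{swap}), the $k$th term lies in $\mathscr S_k$. Its squared norm is $2k=\dim\mathscr S_k$. The last term lies in the kernel $\mathscr H_d$, and its squared norm is $d=\half\dim\mathscr H_d$. Equation~(\ref{schur}) thus turns~(\ref{ELM}) into
\begin{equation*}
E_0^{\rm LM}=\sum_{k=1}^n\id_{\mathscr S_k}+\half\id_{\mathscr H_d}=\Pi_++\half\Pi_0=E_0^{\rm opt}.
\end{equation*}
Finally, $\tr(X\Pi_+)=\sum_k2k\,x_k$, which together with~(\ref{bias}) and~(\ref{diff}) gives~(\ref{main}). This completes the proof.

We write $\beta_n$ for the optimal bias in~(\ref{main}). For large $n$ (see Methods),
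\begin{equation}\label{asym}
\beta_n=\frac23\Big(1-\frac1n\Big)+O(n^{-3/2}).
\end{equation}
The average error for known states is $1/6$, and the excess risk over this value is $1/(3n)+O(n^{-3/2})$.
\\

\textbf{Memory of the LM}. A finite set of outcomes suffices, by a quadrature argument of the kind used in~\cite{BBM,SCMB}. Rotations about the $z$-axis fix $\ket\phi$, so $\ket{\phi_{\bm s}}=U\ket\phi$ depends only on the image $\bm s$ of that axis. Its components are spherical harmonics of degree at most $n$. The entries of $[\phi_{\bm s}]$ are thus polynomials in $\bm s$ of degree at most~$2n$.

Such polynomials are averaged exactly by the grid of $2n+1$ equally spaced azimuths and $n+1$ Gauss-Legendre nodes in $\cos\theta$. The weights $p_\mu$ of this grid are positive and add up to one, so $\{p_\mu[\phi_{\bm s_\mu}]\}$ is a measurement. Since $X$ is rotation invariant, outcome $\mu$ contributes $p_\mu\tr\{X([\phi]\otimes[\,\uparrow\,])\}$ to $\tr(XE_0)$, and the average error is still~(\ref{main}).

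The machine therefore needs to store just one of $(n+1)(2n+1)$ directions, or $2\log_2n+O(1)$ bits. This record can be used for any number of data qubits, each of which is classified with average error~(\ref{main}).
\\

\textbf{Robustness of the LM}. Let the two states now have Bloch vectors $r\bm s_0$ and $r\bm s_1$, with independent uniform directions, and let the TS contain $n_A$ and $n_C$ copies of them. The labels of the data qubit remain equally likely.

We extend the LM as follows. It first measures the total spins $j_A$ and $j_C$ and drops the multiplicity spaces. It regards what is left as symmetric states of $2j_A$ and $2j_C$ qubits, and discards qubits from the larger group until the sizes agree. It then proceeds as before (or guesses, if no qubits are left). None of this requires knowledge of $r$.

\emph{Fix $0<r\le1$, and let $n\to\infty$ with $n_A/n\to1$ and $n_C/n\to1$. Then this LM and the optimal joint measurement both have average error}
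\begin{equation}\label{robust}
P_{\rm e}=\frac12-\frac r3+\frac1{3rn}+o(n^{-1}).
\end{equation}

The proof compares the problem with two ideal ones. The measurement of $j_A$ and $j_C$ loses no information, so we may condition on its outcome. For $j_A,j_C>0$ we show in Methods that the conditional average states are
\begin{equation}\label{mix}
\begin{split}
\sigma_0&=\lambda_{j_A}\sigma_0^{\rm pure}+(1-\lambda_{j_A})\,\omega,\\
\sigma_1&=\lambda_{j_C}\sigma_1^{\rm pure}+(1-\lambda_{j_C})\,\omega .
\end{split}
\end{equation}
Here $\omega$ is maximally mixed, $\sigma^{\rm pure}_{0/1}$ are the average states for a pure TS with $2j_A$ and $2j_C$ copies, and the numbers $\lambda_j\ge0$ satisfy
\begin{equation}\label{lambda}
\lambda_j=r-\frac{1-r}{2j}+o(j^{-1}).
\end{equation}
It follows that
\begin{equation*}
\sigma_0-\sigma_1=\lambda_{j_A}(\sigma_0^{\rm pure}\!-\sigma_1^{\rm pure})+(\lambda_{j_A}\!-\lambda_{j_C})(\sigma_1^{\rm pure}\!-\omega).
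\end{equation*}
The last term changes the bias of any measurement by at most $\epsilon=|\lambda_{j_A}-\lambda_{j_C}|$.

Let $l$ and $l'$ be the smaller and the larger of $2j_A$ and $2j_C$. In the pure problem our LM has bias $\beta_l$, by the main result. No measurement has bias above $\beta_{l'}$, because additional copies can always be ignored. The conditional biases therefore obey
\begin{equation}\label{sandwich}
\lambda_{j_A}\beta_l-\epsilon\le\beta^{\rm LM}\le\beta^{\rm opt}\le\lambda_{j_A}\beta_{l'}+\epsilon .
\end{equation}

Except with probability $o(n^{-1})$, the numbers $2j_A$ and $2j_C$ are within $n^{2/3}$ of $rn_A$ and $rn_C$ (see Methods). Uniformly over these outcomes both are $rn+o(n)$. Then $\epsilon=o(n^{-1})$ by~(\ref{lambda}), and by~(\ref{asym}) both ends of~(\ref{sandwich}) equal
\begin{multline*}
\frac23\Big(r-\frac{1-r}{rn}\Big)\Big(1-\frac1{rn}\Big)+o(n^{-1})\\
=\frac23\Big(r-\frac1{rn}\Big)+o(n^{-1}).
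\end{multline*}
Averaging over the outcomes proves~(\ref{robust}).

The average error for known states is $1/2-r/3$, so both excess risks are $1/(3rn)+o(n^{-1})$, as stated in~\cite{SCMB}. The result covers $n_{A/C}=n\pm\delta\sqrt n$ for fixed $\delta$. It also covers $2n$ training labels drawn by independent fair coin tosses, since then $|n_A-n|\le n^{2/3}$ except with probability $o(n^{-1})$.

\section*{Discussion}

For pure qubit states and a balanced TS, the learning machine of~\cite{SCMB} and the optimal programmable machine have the same error because they are the same measurement. The reason is visible in Eq.~(\ref{regroup}). Completeness of the measurement on the TS assigns the weight $2j+1$ to spin $j$. The data qubit splits this weight into $j+1$ and $j$. Neighboring spins then contribute $k$ each to total spin $k-\half$, and equal contributions, in phase, are just what an eigenvector of $X$ with positive eigenvalue requires. Only one coupling order is used for the basis, so no recoupling coefficient is needed.

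The anticommutation in~(\ref{anti}) relies on $A$ and $C$ having equal spins. For noisy or unbalanced training sets we accordingly claim only the asymptotic statement~(\ref{robust}). There, the two-sided bound~(\ref{sandwich}) takes the place of the delta-function approximation to the distribution of spins used in~\cite{SCMB}, and the exact error for unbalanced sets is not needed. We have not revisited the numerical results of that paper, nor its comparisons with estimate-and-discriminate machines and with machines that measure the data qubit first.

\section*{Methods}

\subsection*{Phase convention}

Tables of Clebsch-Gordan coefficients give each $\ket{j,0}$ a positive overlap with $\ket\chi=\ket\uparrow^{\otimes n}_A\ket\downarrow^{\otimes n}_C$. We check that~(\ref{phase}) is the same choice, so that~(\ref{seed}) is indeed the vector of~\cite{SCMB}. The proof of optimality does not use this check.

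By~(\ref{split}) and~(\ref{swap}), the matrix of $J_z^A-J_z^C$ in our basis $\{\ket{j,0}\}$ is tridiagonal, with zero diagonal and positive entries $kx_k/\sqrt{4k^2-1}$ next to it. Its eigenvector of largest eigenvalue is $\ket\chi$. By the Perron-Frobenius theorem, all components of $\ket\chi$ are positive up to a common phase, and a common phase does not affect $[\phi]$.

\subsection*{Derivation of Eq.~(\ref{asym})}

Let $f(x)=x\sqrt{1-x^2}$. By~(\ref{main}),
\begin{equation*}
\beta_n=\frac{2d}{d+1}\cdot\frac1d\sum_{k=1}^{d-1}f(k/d).
\end{equation*}
Since $f(0)=f(1)=0$, the second factor is the trapezoidal rule for $\int_0^1f=1/3$. On the last interval $f=O(d^{-1/2})$, so the error there is $O(d^{-3/2})$. Since $f''(x)=O((1-x)^{-3/2})$, the interval at distance $i/d$ from $x=1$, with $i\ge1$, gives an error $O(d^{-3/2}i^{-3/2})$. These errors add up to $O(d^{-3/2})$, and~(\ref{asym}) follows.

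\subsection*{Derivation of Eqs.~(\ref{mix}) and~(\ref{lambda})}

Put $q=(1-r)/(1+r)$, with $0^0=1$. The state of the $n_A$ noisy copies is a function of $\bm s_0\cdot\bm J^A$: on the eigenspace $\bm s_0\cdot\bm J^A=m$ it is proportional to $q^{n_A/2-m}$. It is therefore block diagonal in $j_A$ and maximally mixed on the multiplicity spaces, with block probabilities that do not depend on $\bm s_0$~\cite{cirac}. The same holds for $C$. This is why the first step of the extended LM loses no information.

Given $j_A=j$, the variable $t=j-m$ has the truncated geometric law
\begin{equation}\label{geom}
\Pr(t\,|\,j)\propto q^t,\qquad t=0,\dots,2j .
\end{equation}
Let $\langle m\rangle_j\ge0$ be the resulting mean of $m$, and set $\lambda_j=r\langle m\rangle_j/j$. As $j\to\infty$, the mean of $t$ tends to $q/(1-q)=(1-r)/(2r)$, which is~(\ref{lambda}).

If the label is $0$, the average state of $C$ is maximally mixed and uncorrelated with $AB$. The average state of $AB$ is rotation invariant, so it is determined by the probabilities of the two total spins $j\pm\half$. By~(\ref{spin}), it is thus an affine function of the mean of $\bm J^A\cdot\bm\tau$. This mean is $r\langle m\rangle_j=\lambda_j\,j$ in the noisy problem, $j$ in the pure problem, and $0$ in the maximally mixed state. This gives the first line of~(\ref{mix}). The second follows by exchanging $A$ and $C$.

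\subsection*{Concentration of the spins}

Consider the joint distribution of the commuting observables $j_A$ and $m$, and write $2j_A=2m+2t$. The variable $2m$ is a sum of $n_A$ independent signs of mean $r$. Hoeffding's inequality~\cite{hoeffding} gives
\begin{equation*}
\Pr(|2m-rn_A|\ge y)\le2e^{-y^2/(2n_A)}\qquad(y>0),
\end{equation*}
while~(\ref{geom}) gives $\Pr(2t\ge y)\le q^{y/2}$. For $y=n^{2/3}/2$ both bounds are $o(n^{-1})$. Hence $|2j_A-rn_A|\le n^{2/3}$ except with probability $o(n^{-1})$, and likewise for $j_C$.

\end{document}
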